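\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\eps}{\varepsilon}

\title{Relaxed Fairness in Sliding-Window Center Clustering:\\
Optimal Memory and a $\sqrt{k}$ Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair center clustering summarizes a pointset by at most $k$ centers that obey
group quotas or, more generally, matroid constraints. For a single sensitive
attribute, $O(k^2\log\Delta)$ points are known to suffice for a constant
approximation in sliding windows, where $\Delta$ is the aspect ratio. We study
how the memory changes when there are several constraints, and when each may be
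violated by a factor $\alpha$. For one matroid given by an oracle, the optimal
memory of an efficient algorithm is $(k+k^2/\alpha^2)\log\Delta$, up to
logarithmic factors. For overlapping groups, and already for two matroids, this
trade-off collapses to a threshold. Slightly above $\alpha=\sqrt k$, memory
nearly linear in $k$ suffices. Slightly below it, every efficient algorithm with
a finite approximation ratio must store a constant fraction of the window, even
on the real line. Without violations, the memory grows as $k^{p+1}$ for $p$
attributes and as $2^{\Theta(k)}$ for two matroids. As a by-product, exact
one-pass matroid intersection requires memory exponential in the rank.
\end{abstract}

\section{Introduction}

A set of $k$-center representatives is a convenient digest of a large dataset,
because every record lies close to one of them. When the records describe
people, it is natural to ask that no demographic group dominate the digest.
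The \emph{fair center} problem expresses this by a quota on the number of
centers from each group. In \emph{matroid center}, the quotas are replaced by an
arbitrary matroid.

Ceccarello, Pietracaprina, Pucci and Vison\`a \cite{CPPV} solved fair center in
the sliding window model, where only the last $N$ points of a stream matter.
Their memory does not depend on $N$, but it is quadratic in $k$, whereas linear
memory suffices without quotas \cite{CSS}. Moreover, their groups must be
disjoint, so only one sensitive attribute can be protected.

This raises two questions. What does it cost to enforce several constraints at
once? Can the cost be reduced by enforcing them only approximately? The second
hope is reasonable: for a different notion of fairness, which constrains the
composition of the clusters, a violation of $1+\eps$ turns an impossible
sliding window problem into an easy one \cite{CJYZZ}. We show that constraints on
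the centers behave very differently. In general, the violation needed to remove
their cost is about $\sqrt k$, and with several constraints a smaller violation
may save nothing.

\subsection{Related work}

Fair center was proposed in \cite{KAM}. Both it and matroid center have
sequential $3$-approximations \cite{JNN,CLLW}. For insertion-only streams, Kale
\cite{Kale} gave constant approximations for matroid center with $O(k^2)$ points
and proved that $\Omega(k^2)$ bits are needed; see also \cite{GLJC}. In sliding
windows, unconstrained $k$-center is treated in \cite{CSS,PPP,GHM}, and a single
partition or transversal matroid in \cite{CPPV,Cap}. The ratios in \cite{CPPV}
are $3+\eps$ in doubling metrics and $31+O(\eps)$ in general metrics. None of
these works relaxes the constraint or imposes more than one matroid.

If the points sit at a few distant locations, fair center with relaxed unit
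quotas becomes load balancing, with locations as clients and groups as servers.
For $k$ clients and insertion-only streams, Konrad and Ros\'en \cite{KR}
approximate the load within $O(\alpha)$ in space $\tilde O(k+k^2/\alpha^2)$.
Assadi et al.\ \cite{ABLLW} show that near-linear space requires
$\alpha\ge k^{1/4-o(1)}$; see also \cite{HMT}. Our results extend the
Konrad--Ros\'en trade-off to matroids and sliding windows, and show that at this
level of generality it is optimal.

For the intersection of a fixed number of matroids, Huang and Ward \cite{HW}
compute representative sets, also in a stream, whose size is exponential in $k$.
Polynomial size is possible for matroids represented over a common field
\cite{Marx}. The superpolynomial streaming lower bounds of \cite{FNSZ} use a
growing number of matroids. We know of no earlier exponential lower bound for
two.

\subsection{Our contribution}

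A set has \emph{violation} at most $\alpha$ if, in each matroid, it is a union of
$\alpha$ independent sets. For quotas, this means that none is exceeded by more
than a factor $\alpha$. The radius is always compared with the best solution
that has no violation. Below, $\tilde O$ and $\tilde\Theta$ hide factors
polylogarithmic in $k$ and $N$, the accuracy $\eps$ is fixed, and an algorithm is
\emph{efficient} if its update time is polynomial.

We give a deterministic algorithm that returns at most $k$ centers. Its ratio is
$15+\eps$ in general metrics, to which the following bounds refer. With more
memory, it is $3+\eps$ in doubling metrics. The lower bounds hold for randomized
algorithms, for every constant ratio, and on the real line.

\begin{itemize}
\item \emph{A threshold at $\sqrt k$} (Theorems~\ref{thm:linear}
and~\ref{thm:threshold}). Consider either up to $N$ overlapping groups, or two
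matroids given by oracles. Violation $\tilde O(\sqrt k)$ can be achieved in
polynomial time with $\tilde O(k\log\Delta)$ points. For a small constant $c>0$,
violation $c\sqrt k/\log N$ forces an efficient algorithm to retain $\Omega(N)$
points. For overlapping groups, this holds with no limit on time. For two
matroids, it holds with no limit on time up to violation $ck^{1/3}/\log N$.

\item \emph{The optimal trade-off for matroid center}
(Theorems~\ref{thm:tradeoff} and~\ref{thm:one}). For one matroid given by an
oracle and for every $\alpha$, efficient algorithms need
$\tilde\Theta((k+k^2/\alpha^2)\log\Delta)$ points.

\item \emph{The cost of exact constraints} (Theorems~\ref{thm:tradeoff}
and~\ref{thm:exact}). For a fixed number $p$ of attributes, the optimal memory is
$k^{p+1}\log\Delta$, up to a factor $O(\log k)$. In particular, the product
$k^2\log\Delta$ in \cite{CPPV} is essentially unavoidable. For two matroids, the
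dependence on $k$ is $2^{\Theta(k)}$. The same construction shows that the
exponential memory of \cite{HW} is necessary for one-pass matroid intersection
(Corollary~\ref{cor:mi}).
\end{itemize}

The main new algorithmic step is a way to run a greedy admission rule for all
possible window starts at once. The main new object in the lower bounds is a pair
of matroids of rank $O(\log N)$ on $N$ elements, in which the complement of every
element is the union of two flats, one from each matroid.

\paragraph{Organization of the paper}
Section~\ref{sec:prelim} fixes the problem and the model.
Section~\ref{sec:alg} describes and analyzes the algorithm.
Section~\ref{sec:lb} proves the lower bounds, and Section~\ref{sec:concl} lists
what remains open.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Problem definition}
Every point has a location in a metric space with distance $d(\cdot,\cdot)$, and
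distinct points may share a location. Matroids $\M_1,\dots,\M_p$ are defined on
the universe of points, and $\cl_i$ is the closure operator of $\M_i$. A set is
\emph{feasible} if it is independent in all of them. Feasible sets have at most
$k$ points. We write $B+e$ for $B\cup\{e\}$. If $B$ is feasible and $e\notin B$,
then $B+e$ is feasible exactly when $e\notin\cl_i(B)$ for all $i$.

For a pointset $W$, the \emph{radius} of $C\subseteq W$ is
$\max_{e\in W}d(e,C)$. The least radius of a feasible subset is $\OPT_W$, which we
assume finite. The \emph{violation} of $C$ is the least integer $\alpha$ such
that, for every $i$, $C$ is a union of $\alpha$ independent sets of $\M_i$. It is
subadditive under unions.

Matroids are accessed through independence oracles, except in two explicit cases.
\begin{itemize}
\item \emph{Attributes.} Each point shows one color for each of $p$ attributes,
and each color has a quota. The case $p=1$ is fair center.
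\item \emph{Overlapping groups.} There are arbitrary sets $U_1,\dots,U_p$ with
quotas $k_1,\dots,k_p\le k$, and each point shows its memberships. A set is
independent in $\M_i$ if it has at most $k_i$ points of $U_i$.
\end{itemize}

\paragraph{Doubling metric spaces}
A metric has doubling dimension at most $D$ if every ball can be covered by $2^D$
balls of half its radius.

\paragraph{Sliding windows model}
A new point arrives at each time $t=1,2,\dots$. The window $W_t$ holds the points
that arrived from time $t_0=\max\{1,t-N+1\}$ on, which are called \emph{active}.
Nonzero distances lie in a known range $[d_{\min},\Delta d_{\min}]$. A
\emph{$(\rho,\alpha)$-algorithm} answers a query at time $t$ with a subset of $W_t$
of radius at most $\rho\,\OPT_{W_t}$ and violation at most $\alpha$. If it is
randomized, it must succeed with probability at least $2/3$ for each fixed
instance and query time.

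Memory is the largest number of points \emph{retained} between arrivals. As in
\cite{CSS,GHM}, a point that has been dropped cannot be returned. Our algorithm
keeps $O(1)$ further words per retained point, while our lower bounds allow
unlimited auxiliary information. Logarithms are binary.

\section{Relaxed fair center for sliding windows}\label{sec:alg}

\subsection{Algorithm}

The algorithm groups recent points into small cells, in the manner of the
attractors of \cite{CSS,PPP,CPPV}. A greedy \emph{admission rule} supplies a center
for most of the cells that need one. The other cells draw on a \emph{reserve}. This
division of labor comes from \cite{KR}. The difficulty is that the greedy rule should
start at time $t_0$, and we cannot afford a copy for every $t_0$.

Fix $\eps\in(0,1)$ and let $L=\lceil\log N\rceil+1$. In general metrics set
$\delta=2$ and $n=k$. In doubling dimension $D$ one may instead set
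$\delta=\eps/12$ and $n=\lceil k(96/\eps)^D\rceil$. A separate structure is kept for
each guess $\gamma$ in
\[
\Gamma=\{0\}\cup\{(1+\eps/15)^i d_{\min}:0\le i\le\lceil\log_{1+\eps/15}\Delta\rceil\}.
\]

\paragraph{Phases and cells}
For a given $\gamma$, the stream is cut into \emph{phases}. A phase collects in a set
$V$ each arrival that is farther than $2\gamma$ from all current members of $V$. A
point that would become the $(k+1)$st member starts a new phase instead. Only the last
two phases are kept, and only the last one is updated.

Within a phase, a new point joins the \emph{cell} of an \emph{attractor} at distance at
most $\delta\gamma$. If there is none, it becomes the attractor of a new cell. Cells
therefore have diameter at most $w=2\delta\gamma$. A cell $x$ retains its attractor,
its newest point, and a reserve $R(x)$.

\paragraph{Reserves}
Let $1\le h\le k$ be a parameter. For sets $R\subseteq P$ of points of a cell $x$, say
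that $R$ \emph{represents} $P$ if the following holds. Whenever $e\in P$, $B$ is a set of
fewer than $h$ points outside $x$, and $B+e$ is feasible, there is $e'\in R$, no older
than $e$, such that $B+e'$ is feasible. Lemma~\ref{lem:prune} provides a procedure
\textsc{Prune} that computes a small representing subset.

\paragraph{Admission rules}
An admission rule maintains a set $Z$ and either admits or refuses each point offered to
it. Points may also be deleted from $Z$. It is a \emph{$(v,u)$-rule} if it has two
properties.
\begin{itemize}
\item[(A1)] The violation of $Z$ is always at most $v$.
\item[(A2)] In any period without deletions that ends with $|Z|\le 2n$, the rule refuses
at most $u$ points of any one feasible set.
\end{itemize}
Each phase runs $L$ copies of such a rule, with sets $Z_0,\dots,Z_{L-1}$. The
\emph{intervals of level $j$} are the time intervals $[i2^j,(i+1)2^j)$.

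\paragraph{Update procedure}
When $e$ arrives, \textsc{Update} does the following for each $\gamma\in\Gamma$.
\begin{enumerate}
\item Determine the phase and the cell $x$ of $e$, and record $e$ as the newest point of $x$.
\item Set $R(x)\leftarrow\textsc{Prune}(R(x)+e)$.
\item For each level $j$, if an interval of level $j$ has just begun, delete from $Z_j$ all
but the newest point that each cell has in $Z_j$. Then offer $e$ to $Z_j$, unless $Z_j$
already has a point of $x$ from the current interval.
\end{enumerate}

\paragraph{Query procedure}
\textsc{Query} tries the guesses in increasing order and returns the first solution found.
\begin{enumerate}
\item Reject $\gamma$ if $W_t$ is not contained in its last two phases.
\item Among the newest points of the cells that are active, choose a maximal set $H$ of
\emph{heads} at pairwise distance greater than $2\gamma+w$. Reject if $|H|>k$. A
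\emph{candidate} for a head is a retained active point within distance $\gamma+w$ of it.
\item Each head that has a candidate in some $Z_j$ of either phase selects one. Reject if
more than $2Lu$ heads remain.
\item Split the remaining heads into as few batches of size at most $h$ as possible. For each
batch, select a feasible set made of one distinct candidate per head. Reject if there is none.
\item Return all selected points.
\end{enumerate}
In \emph{exact mode} we set $h=k$ and omit Step~3 of both procedures.

\subsection{Analysis}

\begin{lemma}\label{lem:cells}
Each phase has at most $n$ cells. If $\gamma\ge\OPT_{W_t}$, then $W_t$ is contained in the
last two phases.
\end{lemma}
\begin{proof}
If $\delta=2$ or $\gamma=0$, the attractors are the members of $V$. Otherwise, the phase is
covered by $k$ balls of radius $2\gamma$, hence by $k(8/\delta)^D$ balls of radius
$\delta\gamma/2$. Each of these contains at most one attractor.

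If $W_t$ meets three phases, it contains the set $V$ of the previous phase and the first point
of the current one. These are $k+1$ points at pairwise distance greater than $2\gamma$, so
$\OPT_{W_t}>\gamma$.
\end{proof}

The next lemma adapts two known constructions, with recency in the role of weight: the branching
of \cite{HW}, and the linear-algebraic method for representative sets (see \cite{Marx}).

\begin{lemma}\label{lem:prune}
Any set $P$ of points of a cell is represented by a subset of size at most
$\sigma=\sum_{j=0}^{p(h-1)}p^j$. For $p$ attributes one may take $\sigma=h^p$. The subset can be
computed in time polynomial in $|P|$, $p$ and $\sigma$.
\end{lemma}
\begin{proof}
We use a recursion with arguments $(B_1,\dots,B_p)$, initially all empty. A call finds the newest
$e'\in P$ with $e'\notin\cl_i(B_i)$ for all $i$, and stops if there is none. It keeps $e'$ and, for
each $i$ with $|B_i|<h-1$, recurses with $B_i$ replaced by $B_i+e'$. The depth is at most $p(h-1)$,
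which gives the size bound.

Let $B$ and $e$ be as in the definition. Consider a call in which every $B_i$ is an
$\M_i$-independent subset of $\cl_i(B)$, as is true initially. Then $e$ is eligible, so the call keeps
some $e'$ no older than $e$. If $B+e'$ is feasible, we are done. Otherwise $e'\in\cl_i(B)$ for some
$i$. The set $B_i+e'$ is independent and lies in a flat of rank at most $h-1$. Hence the call with
$B_i+e'$ is made, and it has the same property. Since the depth is bounded, some call succeeds.

For attributes, discard the points that are infeasible on their own, and regard colors
$c_1(e),\dots,c_p(e)$ as positive integers. Map $e$ to the vector of the $h^p$ monomials
$\prod_i c_i(e)^{a_i}$ with $0\le a_i<h$. Scan $P$ from newest to oldest, keeping a point if its
vector is outside the span of those already kept. A feasible $B$ with $|B|<h$ exhausts the quotas of
a set $F_i$ of fewer than $h$ colors of positive quota in attribute $i$. So $B+e$ is feasible exactly when
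$\prod_i\prod_{c\in F_i}(c_i(e)-c)\ne0$. This product is a linear function of the vector of $e$. If it is
nonzero at $e$, it is nonzero at a kept point no older than $e$.
\end{proof}

Note that $\sigma=h$ if $p=1$, and $\sigma=1$ if $h=1$. Representation is transitive, so $R(x)$ always
represents all the points that have joined $x$.

We use two admission rules. The second is based on the exponential prices of online routing \cite{AAP}.

\begin{lemma}\label{lem:rules}
For every integer $\lambda\ge1$ there is a $(\lambda,\,2pn/\lambda)$-rule for $p$ matroids, and a
$(\lceil\lambda\log(2kp)\rceil,\,1+2n/\lambda)$-rule for $p$ overlapping groups.
\end{lemma}
\begin{proof}
For matroids, keep $Z$ partitioned into $\lambda$ feasible bins, possibly empty. Admit $e$ into any bin
that stays feasible, and refuse it if there is none. Property (A1) is clear. At the end of a period as in
(A2), some bin $B$ has at most $2n/\lambda$ points. Every point refused during the period lies in
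$\bigcup_i\cl_i(B)$, and a feasible set has at most $p|B|$ points there.

For groups, refuse all members of groups with quota zero and ignore those groups. Define
\[
y_i(Z)=\frac1{kp}\Bigl(1+\frac1{\lambda k_i}\Bigr)^{|Z\cap U_i|},
\qquad \Phi(Z)=\sum_i k_i\,y_i(Z).
\]
Admit $e$ if its \emph{price} $\sum_{i:e\in U_i}y_i(Z)$ is at most $1$. Since $(1+1/a)^a\ge2$ for
$a\ge1$, a member of $U_i$ is admitted only if $|Z\cap U_i|\le\lambda k_i\log(kp)$. This gives (A1).

Adding a point raises $\Phi$ by its price divided by $\lambda$. Rebuild the current set $Z$ from the empty
set in order of arrival. Prices are monotone in $Z$, so each point now costs no more than it did on
admission. Hence $\Phi(Z)\le1+|Z|/\lambda$. At the end of a period as in (A2), every point refused for its
price still has price above $1$. The total price of a feasible set is at most
$\Phi(Z)\le1+2n/\lambda$, which gives (A2).
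\end{proof}

The next lemma shows that $L$ copies of the rule serve every window start.

\begin{lemma}\label{lem:served}
Let $O$ be a feasible set of active points from one retained phase. At most $Lu$ points of $O$ lie in cells
that have no active point in $Z_0\cup\dots\cup Z_{L-1}$.
\end{lemma}
\begin{proof}
Start at time $t_0$. For $j=0,\dots,L-2$, if the current time is an odd multiple of $2^j$, take the interval of
level $j$ that starts there and move to its end. We reach a multiple of $2^{L-1}\ge N$, where we take one
interval of level $L-1$. These at most $L$ intervals cover $[t_0,t]$, and none starts before $t_0$.

Consider one of them, of level $j$. After the initial deletions, $Z_j$ has at most one point per cell. During
the interval it loses nothing and gains at most one point per cell. By (A2), it refuses at most $u$ points of
$O$. If $o\in O$ arrives in this interval and is not refused, then its cell has a point from this interval in
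$Z_j$. From then on, the cell always has a point in $Z_j$ that is at least as recent. At time $t$, that point is
active.
\end{proof}

\begin{lemma}\label{lem:query}
\textsc{Query} returns at most $k$ active points, with radius at most
$(3+6\delta)(1+\eps/15)\OPT_{W_t}$ and violation at most $2Lv+\lceil 2Lu/h\rceil$. In exact mode, the output is
feasible.
\end{lemma}
\begin{proof}
Suppose that $\gamma$ is accepted. A point of $W_t$ is within $w$ of the newest point of its cell. That point is
active, so it is within $2\gamma+w$ of a head, which is within $\gamma+w$ of a center. The radius is thus at most
$3\gamma+3w=(3+6\delta)\gamma$. The centers come from $2L$ sets of violation at most $v$ and from at most
$\lceil2Lu/h\rceil$ feasible batches. In exact mode they form a single batch.

The least guess $\gamma\ge\OPT_{W_t}$ is at most $(1+\eps/15)\OPT_{W_t}$, so it remains to show that it is accepted.
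It passes Step~1 by Lemma~\ref{lem:cells}. Fix an optimal solution, and assign to each head $a$ a center $o(a)$ of this
solution within distance $\gamma$. If $o(a)$ and $o(a')$ share a cell, then $d(a,a')\le2\gamma+w$, so $a=a'$. Hence
$|H|\le k$. If a head $a$ remains after Step~3, the cell of $o(a)$ has no active point in any $Z_j$. By
Lemma~\ref{lem:served}, at most $2Lu$ heads remain.

For a batch, the points $o(a)$ form a feasible set of size at most $h$ and lie in distinct cells. Replace them one at a
time by points of the corresponding reserves that are no older, keeping the set feasible. The replacement of $o(a)$ is
active and within $\gamma+w$ of $a$. So Step~4 succeeds.
\end{proof}

The ratio in Lemma~\ref{lem:query} is $15+\eps$ for $\delta=2$, and at most $3+\eps$ for $\delta=\eps/12$. The next two
theorems hold with these ratios, for $n=k$ and $n=\lceil k(96/\eps)^D\rceil$ respectively.

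\begin{theorem}\label{thm:tradeoff}
Let $\alpha\ge1$ be an integer, let $h=\min\{k,\lceil128\,pnL^2/\alpha^2\rceil\}$, and let $\sigma$ be as in
Lemma~\ref{lem:prune}. Violation $\alpha$ can be achieved with
\[
O\bigl(n(\sigma+L)\,\eps^{-1}\log(2\Delta)\bigr)
\]
retained points. If $h=k$, the term $L$ can be dropped and the output is feasible. The update time is polynomial in $p$
and in this bound. So is the query time if $p=1$ or $h=1$.
\end{theorem}
\begin{proof}
If $h=k$, use exact mode. Otherwise $\alpha>11L$, because $n\ge k$. Use the first rule of Lemma~\ref{lem:rules} with
$\lambda=\lfloor\alpha/(4L)\rfloor\ge\alpha/(8L)$. Then $2Lv\le\alpha/2$ and $2Lu\le32pnL^2/\alpha\le h\alpha/4$. The
violation is at most $\alpha/2+\lceil\alpha/4\rceil\le\alpha$.

There are $O(\eps^{-1}\log(2\Delta))$ guesses. Each has at most $2n$ cells, and each cell retains $O(\sigma+L)$ points.
Only Step~4 of \textsc{Query} is not evidently polynomial. For $h=1$ it is a scan. For $p=1$ it is the intersection of
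$\M_1$ with a transversal matroid. In the other cases we use exhaustive search.
\end{proof}

\begin{theorem}\label{thm:linear}
With $O(nL\,\eps^{-1}\log(2\Delta))$ retained points and polynomial update and query time, one can achieve violation
$O(L\sqrt{pn})$ for $p$ matroids, and $O(L\sqrt n\log(2kp))$ for $p$ overlapping groups.
\end{theorem}
\begin{proof}
Take $h=1$, so that $\sigma=1$. Apply Lemma~\ref{lem:query} to the two rules of Lemma~\ref{lem:rules}, with
$\lambda=\lceil\sqrt{pn}\rceil$ and $\lambda=\lceil\sqrt n\rceil$ respectively.
\end{proof}

\begin{corollary}
In general metrics and for fixed $\eps$, one matroid can be handled with violation $\alpha$ using
$\tilde O((k+k^2/\alpha^2)\log(2\Delta))$ points. Feasible solutions can be obtained using $O(k^{p+1}\log(2\Delta))$ points for $p$
attributes, and $O(k\,4^k\log(2\Delta))$ points for two matroids.
\end{corollary}

\section{Lower bounds}\label{sec:lb}

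We first describe a common family of streams (Subsection~\ref{sec:streams}) and construct the matroids
(Subsection~\ref{sec:gadgets}). We then treat exact constraints (Subsection~\ref{sec:exact}), the trade-off for one matroid
(Subsection~\ref{sec:one}) and the threshold (Subsection~\ref{sec:threshold}). Throughout, $S$ is the memory of a
$(\rho,\alpha)$-algorithm, $\alpha$ is a positive integer, and query time is unrestricted.

\begin{fact}\label{fact:chernoff}
If $Y$ is a sum of independent variables in $[0,1]$ and $\mathbb{E}Y\le a/6$, then $\Pr[Y\ge a]\le2^{-a}$.
\end{fact}
\noindent This follows from Markov's inequality, since $\mathbb{E}\,4^Y\le e^{3\mathbb{E}Y}\le2^a$.

\subsection{The hard streams}\label{sec:streams}

We use $\Lambda$ geometrically decreasing scales, as is usual for sliding window lower bounds \cite{FKZ}. For
$1\le s\le\Lambda$ let $\ell_s=(4\rho k)^{\Lambda-s}$. For $1\le x\le k$, the \emph{site} $(s,x)$ is the location $x\ell_s$ on the real
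line. Together with the origin, the sites have aspect ratio at most $k(4\rho k)^{\Lambda-1}$. For $\Delta\ge4\rho k$ we may therefore use
\[
\Lambda_\Delta=\lfloor\log\Delta/\log(4\rho k)\rfloor
\]
scales. With a single scale the aspect ratio is at most $k$, whatever the value of $\rho$.

The stream begins with a \emph{prefix} $E$ of at most $N-k$ points placed at sites, listed by increasing $s$. It continues with a
\emph{suffix} for one scale $s$. The suffix has at most $k-1$ points at sites of that scale, followed by \emph{fillers} at the origin.
The query is made when the window has $N$ points and starts with the first point of scale $s$. By then at least one filler has arrived.

\begin{lemma}\label{lem:sites}
Suppose that the window contains a feasible set with a filler and with a point at every occupied site of scale $s$. Then every solution of
radius at most $\rho\,\OPT$ has a center at each of these sites.
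\end{lemma}
\begin{proof}
All later scales lie within $\ell_s/(4\rho)$ of the origin, so $\rho\,\OPT\le\ell_s/4$. A site of scale $s$ is at distance at least $3\ell_s/4$ from
every other location in the window.
\end{proof}

The universe contains one \emph{spare} point for each site, to be used in suffixes. In our matroid instances, the spare points with index $x$ form
one parallel class, and so do the fillers. These classes are added to each matroid by direct sum. If $n$ indices are in use, they raise the rank
by $n+1$.

For relaxed constraints, we arrange $n=rm\le k-1$ indices in $r$ rows of length $m$, and place $E$ at these indices. A \emph{selection} $X$
consists of one index from each row. A \emph{random} selection makes these choices uniformly and independently. Let $T\subseteq E$ have one point
at each site $(s,x)$ with $x\in X$. We call $(s,X,T)$ a \emph{challenge} if two conditions hold.
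\begin{itemize}
\item[(C1)] The set $T$, the spare points at the sites $(s,x)$ with $x\in\{1,\dots,n\}\setminus X$, and one filler together form a feasible set.
\item[(C2)] A set of violation at most $\alpha$ has at most $r/2$ points of $E\setminus T$ at the sites $(s,x)$ with $x\in X$.
\end{itemize}
The suffix of the challenge consists of the spare points in (C1), followed by fillers.

\begin{lemma}\label{lem:challenge}
To succeed on the suffix of a challenge, the algorithm must retain at least $r/2$ points of $T$ at the end of the prefix. If $E$ is partitioned by
the sets $T$ of challenges of one instance, then $S\ge|E|/3$.
\end{lemma}
\begin{proof}
By (C1) and Lemma~\ref{lem:sites}, the output has a center at each of the $r$ selected sites, and only points of $E$ lie there. By (C2), at least
$r/2$ of these centers are in $T$. So the expected number of retained points of each $T$ is at least $r/3$. Summing over the partition gives the
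second claim.
\end{proof}

\subsection{Two matroid constructions}\label{sec:gadgets}

A \emph{$(p,h)$-gadget} is a set $G$ with $p$ matroids of rank at most $h$, such that each $g\in G$ has sets $H^1_g,\dots,H^p_g$ satisfying
\[
H^1_g\cup\dots\cup H^p_g=G\setminus\{g\}\qquad\text{and}\qquad g\notin\cl_i(H^i_g)\ \text{ for all }i .
\]
Thus, for each element, there are flats that exclude all the others and spare that one.

The grid $\{1,\dots,h\}^p$ is a gadget. Its $i$th matroid requires distinct $i$th coordinates, and $H^i_g=\{g':g'_i\ne g_i\}$. General matroids
allow far larger gadgets. The counting condition in the next proof is in the spirit of Hrushovski's constructions \cite{Hru}.

\begin{lemma}\label{lem:gadget}
Let $a\ge2$ be an integer. Every set $G$ with $|G|\le2^{a/2}$ carries a $(2,3a)$-gadget.
\end{lemma}
\begin{proof}
Color the entries of a $G\times G$ matrix with colors $1$ and $2$ at random. The expected number of monochromatic $a\times a$ submatrices is
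$2\binom{|G|}{a}^2 2^{-a^2}\le2/(a!)^2<1$. Fix a coloring that has none. Let $H^i_g$ consist of the elements $g'\ne g$ such that entry $(g,g')$ has
color $i$.

Fix $i$ and omit it from the notation. For $J\subseteq G$, let
\[
\theta(J)=|\{g:J\subseteq H_g\}|,\qquad \psi(J)=|J|+\theta(J).
\]
The indicator of $J\subseteq H_g$ is supermodular in $J$, hence so is $\psi$. Deleting an element lowers $\psi$ by at most one. Call $J$ \emph{heavy} if
$|J|\ge a$ and $\psi(J)>3a$. By the choice of the coloring, $\theta(J)<a$ whenever $|J|\ge a$. So heavy sets have at least $2a+2$ elements.

We claim that the minimal heavy sets are the circuits of a matroid. Let $C\ne C'$ be two of them, let $e\in C\cap C'$, and put
$J=(C\cup C')\setminus\{e\}$. Then $|J|\ge|C|\ge a$, and it suffices to show that $\psi(J)>3a$. If $|C\cap C'|<a$, then already
$|J|\ge2(2a+2)-a>3a$. Otherwise, minimality gives $\psi(C\cap C')\le3a$, and so
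\[
\psi(J)\ge\psi(C)+\psi(C')-\psi(C\cap C')-1\ge3a+1 .
\]
This proves the circuit elimination axiom. Every set of size $3a+1$ is heavy, so the rank is at most $3a$.

Finally, suppose that $g\in\cl(H_g)$. Since $g\notin H_g$, there is a circuit $C\ni g$ with $C\setminus\{g\}\subseteq H_g$. Then
$\theta(C\setminus\{g\})\ge\theta(C)+1$, so $C\setminus\{g\}$ is heavy. This contradicts the minimality of $C$.
\end{proof}

The second construction forces prescribed sets to have small rank. It is the construction of Balcan and Harvey \cite{BH}, applied to an arbitrary
matroid in place of the free one.

\begin{lemma}\label{lem:collapse}
Let $\rk$ be the rank function of a matroid, let $(A_z)$ be a finite family of subsets, and let $b,r\ge1$ and $\tau\ge2$ be integers. For a set $Y$ of
elements and a set $J$ of indices, put
\[
\varphi(Y,J)=\rk\Bigl(Y\cup\bigcup_{z\in J}A_z\Bigr)-\sum_{z\in J}\bigl(\rk(A_z)-b\bigr).
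\]
Suppose that $\varphi(\emptyset,J)\ge0$ for $|J|<\tau$, and that $\varphi(\emptyset,J)\ge r$ for $\tau\le|J|\le2\tau$. Then
\[
f(Y)=\min\Bigl\{r,\ \min_{|J|<\tau}\varphi(Y,J)\Bigr\}
\]
is the rank function of a matroid, and $f(A_z)\le b$ for all $z$.
\end{lemma}
\begin{proof}
The function $f$ is integral and monotone, with $0\le f(Y)\le\rk(Y)\le|Y|$. Also $f(A_z)\le\varphi(A_z,\{z\})=b$. It remains to check submodularity for
two sets $Y,Y'$. If one of them has value $r$, it follows from monotonicity. Otherwise, let $J$ and $J'$ attain the two minima. Since $\rk$ is monotone and
submodular,
\[
f(Y)+f(Y')\ge\varphi(Y\cup Y',J\cup J')+\varphi(Y\cap Y',J\cap J').
\]
The second term is at least $f(Y\cap Y')$. The first is at least $f(Y\cup Y')$: by definition if $|J\cup J'|<\tau$, and because it is at least $r$ otherwise.
\end{proof}

\subsection{Exact constraints}\label{sec:exact}

\begin{lemma}\label{lem:exact}
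Let $G$ be a $(p,h)$-gadget. If $n+(p+1)h+1\le k$ and $\Lambda n|G|\le N-k$, then every $(\rho,1)$-algorithm for $p$ matroids has
$S\ge\frac23\Lambda n|G|$. For the grid, the instance consists of $p$ attributes.
\end{lemma}
\begin{proof}
The prefix has a copy of $G$ at each site $(s,x)$ with $x\le n$. All copies of an element are parallel in all $p$ matroids. We use $n+ph$ indices, so every rank is
at most $h+(n+ph)+1\le k$.

The universe also contains \emph{blockers}. For each $i$, each $g'\in G$ and each site with index in $\{n+1,\dots,n+ph\}$, there is a blocker at that site. It is
parallel to $g'$ in $\M_i$, and to the spare point of its site in the other matroids. For the grid, all these matroids are partition matroids with unit quotas.

Consider the copy of $g$ at $(s,x)$. For each $i$, choose an $\M_i$-basis $B_i$ of $H^i_g$. Let the suffix contain the spare points of the other sites $(s,x')$ with
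$x'\le n$. For each $i$ and each $g'\in B_i$, let it also contain a corresponding blocker, each at its own site of scale $s$. These points, one filler and our copy of
$g$ form a feasible set.

By Lemma~\ref{lem:sites}, a correct output contains all these blockers and a point at $(s,x)$. That point must avoid every $\cl_i(B_i)\supseteq H^i_g$, so it is the copy of
$g$. Hence each point of the prefix is retained with probability at least $2/3$.
\end{proof}

\begin{theorem}\label{thm:exact}
For a fixed number $p$ of attributes, if $k\ge2p+2$, $\Delta\ge4\rho k$ and $N\ge2\Lambda_\Delta k^{p+1}$, every $(\rho,1)$-algorithm retains
$\Omega(k^{p+1}\Lambda_\Delta)$ points. For two matroids, if $k\ge20$ and $N\ge2k$, every $(\rho,1)$-algorithm retains $\Omega(\min\{N,2^{k/18}\})$ points.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:exact}. For attributes, use the grid with $h=\lfloor k/(2p+2)\rfloor$, $n=\lfloor k/2\rfloor-1$ and $\Lambda=\Lambda_\Delta$. For two matroids, take
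$n=\Lambda=1$ and use Lemma~\ref{lem:gadget} with $a=\lfloor(k-2)/9\rfloor$ and $|G|=\lfloor\min\{N/2,2^{a/2}\}\rfloor$.
\end{proof}

\begin{corollary}\label{cor:mi}
A one-pass algorithm that finds, with probability at least $2/3$, a largest common independent set of two matroids of rank at most $k$ must retain $\Omega(2^{k/18})$ elements.
\end{corollary}
\begin{proof}
Stream the last gadget above, with $|G|=\lfloor2^{a/2}\rfloor$, and then the blockers for some $g$. The blockers and $g$ form a common independent set of size $|B_1|+|B_2|+1$. Every
streamed element other than $g$ lies in $\cl_1(B_1)\cup\cl_2(B_2)$. So every optimal solution contains $g$, and $g$ is retained with probability at least $2/3$.
\end{proof}

\subsection{The trade-off for one matroid}\label{sec:one}

Blockers are useless once violations are allowed. Instead, we put a gadget at every site, select some sites, and force all but one point of each selected site into a few sets of
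small rank. As in the hidden-set arguments for submodular functions \cite{GHIM}, these sets are hard to find with oracle queries.

\begin{lemma}\label{lem:hidden}
Let $b=\lfloor k/(27p^2\alpha^2)\rfloor$ and $n=24p^2\alpha^2b$. Let $G$ be a $(p,h)$-gadget with $\Lambda n|G|\le N-k$. Suppose that a $(\rho,\alpha)$-algorithm for $p$ matroids makes
at most $q\ge1$ independence queries per update, and that $b\ge h\log(3qN)$. Then $S\ge\Lambda n|G|/6$.
\end{lemma}
\begin{proof}
Let $r=2p\alpha b$ and $m=12p\alpha$, so that $n=rm$ and $n+r+1\le k$. The prefix $E$ has a copy of $G$ at every site with index at most $n$. Let $\rk_i$ be the rank function of the
direct sum of the $i$th matroids of these copies. In the \emph{null instance}, $\M_i$ has rank function $\min\{r,\rk_i\}$ on $E$.

Choose independently a uniform scale $s$, a random selection $X$ and a uniform $g\in G$. Let $T$ consist of the copies of $g$ at the selected sites of scale $s$. Let $A^i$ be the union of
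the copies of $H^i_g$ at these sites. In the \emph{planted instance}, $\M_i$ has the following rank function on $E$:
\[
f_i(Y)=\min\{r,\ \rk_i(Y),\ \rk_i(Y\cup A^i)-\rk_i(A^i)+b\}.
\]
This is a matroid by Lemma~\ref{lem:collapse}, applied to a single set with $\tau=2$. The gadget property gives $\rk_i(T\cup A^i)=\rk_i(A^i)+r$, so $f_i(T)=r$ and (C1) holds. The other
points at the selected sites lie in $A^1\cup\dots\cup A^p$. A set of violation at most $\alpha$ contains at most $p\alpha b=r/2$ of them, so (C2) holds.

Fix the coins of the algorithm and run it on the prefix of the null instance. This run is independent of $(s,X,g)$ and makes at most $qN$ queries. Let $I$ be the part in $E$ of a query to
$\M_i$. The planted instance can answer differently only if $I$ is independent in the null instance and has more than $b$ points at the selected sites. Indeed, with at most $b$ points there,
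$\rk_i(I\cup A^i)-\rk_i(A^i)\ge|I|-b$.

A set that is independent in the null instance has at most $h$ points per site and at most $r$ in total. Given $s$, its number of points at the selected sites is therefore a sum of independent
variables in $[0,h]$, with mean at most $r/m=b/6$. By Fact~\ref{fact:chernoff}, this exceeds $b$ with probability at most $2^{-b/h}\le1/(3qN)$. So the null and planted runs differ on the prefix with
probability at most $1/3$.

Each point of $E$ is in $T$ with probability $r/|E|$. By Markov's inequality, the null run ends with at least $r/2$ points of $T$ retained with probability at most $2S/|E|$. Averaging over the coins
and using Lemma~\ref{lem:challenge}, we get $2/3\le1/3+2S/|E|$.
\end{proof}

\begin{theorem}\label{thm:one}
Let $k\ge2$, $\Delta\ge4\rho k$ and $N\ge2\Lambda_\Delta k^2$. A $(\rho,\alpha)$-algorithm for one matroid that makes at most $q\ge1$ independence queries per update retains
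\[
\Omega\Bigl(\Bigl(k+\frac{k^2}{\alpha^2\log(qN)}\Bigr)\frac{\log\Delta}{\log(\rho k)}\Bigr)
\]
points.
\end{theorem}
\begin{proof}
Let $\Lambda=\Lambda_\Delta$. First take the uniform matroid of rank $k$, one point at each site with index less than $k$, and suffixes made only of fillers. By Lemma~\ref{lem:sites}, each point is retained
with probability at least $2/3$. So $S=\Omega(k\Lambda)$.

Next let $b=\lfloor k/(27\alpha^2)\rfloor$ and $h=\lfloor b/\log(3qN)\rfloor$. If $h=0$, the second term of the bound is $O(k)$ and we are done. Otherwise, apply Lemma~\ref{lem:hidden} to the grid with $p=1$. Here
$n\ge4k/9$ and $|G|=h=\Omega(k/(\alpha^2\log(qN)))$.
\end{proof}

The matroid in this proof is very simple. On the prefix, it is a cardinality bound together with one quota on a group whose members are not disclosed.

\subsection{The threshold}\label{sec:threshold}

\begin{theorem}\label{thm:threshold}
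There is an absolute constant $c>0$ with the following property. Let $N\ge2k$ and let $\rho\ge1$ be arbitrary. A $(\rho,\alpha)$-algorithm retains at least $N/24$ points in each of these cases:
\begin{itemize}
\item[(a)] it handles up to $N$ overlapping groups, and $\alpha\le c\sqrt{k/\log N}$;
\item[(b)] it handles two matroids with at most $q\ge1$ independence queries per update, and $\alpha\le c\sqrt k/\log(qN)$;
\item[(c)] it handles two matroids, and $\alpha\le c\,k^{1/3}/\log N$.
\end{itemize}
In (a) and (c), the algorithm may use unlimited time and know the constraints in advance.
\end{theorem}
\begin{proof}
We use a single scale.

\emph{(a)} Let $b=\lceil2\log N\rceil$, $r=2\alpha b$ and $m=12\alpha$. For small $c$ we have $n+1=24\alpha^2b+1\le k$. Draw $\lfloor N/(2r)\rfloor$ independent random selections $X_z$. Two of them share $r/m=b/6$
indices in expectation. By Fact~\ref{fact:chernoff} and a union bound, we can fix them so that any two share at most $b$.

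For each $z$, create a set $T_z$ of new points, one at each site of $X_z$. Let $E$ be the union of these sets, so that $N/4\le|E|\le N/2$. For each $z$, the points of $E\setminus T_z$ at the sites of $X_z$ form a group with
quota $b$. One more group contains all points and has quota $k$. The set $T_z$ avoids its own group and meets that of any $z'\ne z$ in $|X_z\cap X_{z'}|\le b$ points, which gives (C1). Condition (C2) holds because
$\alpha b=r/2$. Lemma~\ref{lem:challenge} gives $S\ge N/12$.

\smallskip
For the other two cases, let $h=3\lceil2\log N\rceil$. By Lemma~\ref{lem:gadget}, there are $(2,h)$-gadgets of every size up to $N$.

\smallskip
\emph{(b)} Take $b$ and $n$ as in Lemma~\ref{lem:hidden} with $p=2$. For small $c$ we have $b\ge h\log(3qN)$. With $|G|=\lfloor N/(2n)\rfloor$, that lemma gives $S\ge n|G|/6\ge N/24$.

\smallskip
\emph{(c)} We plant all the challenges in one pair of matroids, so that nothing has to be hidden. Set
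\[
b=2h^2,\qquad r=4\alpha b=8\alpha h^2,\qquad \tau=8\alpha,\qquad m=1400\alpha^2h .
\]
Then $n=rm=11200\alpha^3h^3$, so $n+r+1\le k$ for small $c$. Let $G$ be a $(2,h)$-gadget of size $\lfloor N/(2r)\rfloor\le2^h$. Draw an independent random selection $X_g$ for each $g\in G$.

Consider $J\subseteq G$ with $|J|=j\le2\tau$, and expose its $rj$ choices one at a time. Each repeats an index already chosen with conditional probability at most $2\tau/m$. So the probability of $hj$ or more repeats is at most
\[
\binom{rj}{hj}\Bigl(\frac{2\tau}{m}\Bigr)^{hj}\le\Bigl(\frac{2e\tau r}{hm}\Bigr)^{hj}\le4^{-hj}.
\]
There are at most $2^{hj}$ such sets $J$, and $\sum_{j\ge1}2^{-hj}<1$. We can thus fix the selections so that every $J$ with $|J|\le2\tau$ has at most $h|J|$ repeats.

Place a copy of $G$ at each of the $n$ sites. Let $T_g$ consist of the copies of $g$ at the sites of $X_g$. Fix $i\in\{1,2\}$. Let $\rk$ be the rank function of the direct sum of the $i$th matroids, and let $A_g$ be the union of the copies
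of $H^i_g$ at the sites of $X_g$. Rank is additive over sites and is at most $h$ at each site, so each repeat costs at most $h$. Hence, for $|J|\le2\tau$ and any sets $Y_g$ located at the sites of $X_g$,
\begin{equation}\label{eq:rank}
\rk\Bigl(\bigcup_{g\in J}Y_g\Bigr)\ge\sum_{g\in J}\rk(Y_g)-h^2|J| .
\end{equation}
In the notation of Lemma~\ref{lem:collapse}, this gives $\varphi(\emptyset,J)\ge(b-h^2)|J|=h^2|J|$. Since $h^2\tau=r$, that lemma yields a matroid $\M_i$ of rank at most $r$ in which every $A_g$ has rank at most $b$.

We check that $T_g$ is independent in $\M_i$, that is, $\varphi(T_g,J)\ge r$ whenever $|J|<\tau$. For $J=\emptyset$ we have $\rk(T_g)=r$. If $g\in J$, apply \eqref{eq:rank} with $Y_g=A_g\cup T_g$, which has rank $\rk(A_g)+r$, and with
$Y_{g'}=A_{g'}$ for the other indices. We get $\varphi(T_g,J)\ge r+h^2|J|$. If $g\notin J\ne\emptyset$, apply \eqref{eq:rank} to $J+g$ with $Y_g=T_g$. We get
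\[
\varphi(T_g,J)\ge r+b|J|-h^2(|J|+1)\ge r .
\]

Let the prefix be the disjoint union $E=\bigcup_gT_g$, so that $N/4\le|E|\le N/2$. Each $(1,X_g,T_g)$ satisfies (C1), as just shown. The other points at the sites of $X_g$ are covered by a set of rank at most $b$ in $\M_1$ and a set of rank at most $b$
in $\M_2$. Since $2\alpha b=r/2$, (C2) holds too. Lemma~\ref{lem:challenge} gives $S\ge N/12$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Up to logarithmic factors, an efficient sliding window algorithm can remove the memory cost of a matroid constraint exactly when it may violate the constraint by a factor $\sqrt k$. Below this value, the cost grows as $k^2/\alpha^2$ for one matroid. For two
matroids or for overlapping groups, it jumps to the size of the window.

Three questions remain open. First, Theorem~\ref{thm:one} relies on oracle access, so it does not determine the trade-off for a fixed number of attributes with visible colors when $\alpha>1$. For one attribute, this contains the load-balancing problem studied in
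\cite{KR,ABLLW,HMT}. Second, for two matroids and unlimited time, we have only located the threshold between $k^{1/3}$ and $k^{1/2}$, up to logarithmic factors. Third, outside exact mode our bounds contain factors of $\log N$, and we do not know whether they can be removed.

\end{document}
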